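# FLANK: certifying causal rules from peaks, for uniformly placed segmental alterations and monotone phenotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Causal rule discovery ranks combinations of somatic alterations by their effect on a phenotype. Its guarantees require alterations with no unobserved common cause. Loss of heterozygosity violates this requirement, since one event alters a whole chromosomal segment, and genomic instability changes the number and lengths of such events. We ask whether the best rule still names true causes.

**Results:** We assume that segments are placed independently and uniformly, and that altering more sites never removes the phenotype. The number and lengths of the segments may be confounded arbitrarily, and the causal sites may interact in any monotone way. For rules that test at most one site per chromosome arm for the presence of an alteration, we prove that the effect is convex in each position between causal sites. Every peak is therefore at a causal site, and a unique best rule uses only causal sites. This can fail when rules must be connected in an interaction network. We also prove that the height of a frequency peak over its flanks is a lower bound on the fraction of cases that repairing the region would have prevented. The bound yields FLANK, a procedure that certifies causal regions with finite-sample control of the family-wise error rate.

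## 1 Introduction

Tumors carry many alterations, and few of them determine clinical phenotypes. Simionato *et al.* (2024) introduced ALLSTAR to find those few. Building on Budhathoki *et al.* (2021), it searches for the conjunctions of alterations, called rules, with the highest effect on a phenotype, among rules whose genes are connected in an interaction network.

The effect has a causal meaning when the input is *admissible*, which excludes both causal links between alterations and unobserved causes of them. Simionato *et al.* recover planted rules in simulations with correlated alterations, and note that they have no formal guarantee in that case. The case matters, since 300 of their 622 alterations are losses of heterozygosity (LOH), which affect long segments. Moreover, the number and lengths of such segments vary with the state of the tumor (Zack *et al.* 2013, Cramer *et al.* 2016).

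This raises a question about the ranking itself. If we slide one gene of a rule along its chromosome, can the effect peak at a gene that does nothing? A gene between two interacting causes carries information about both, so it might be expected to outrank each of them.

We show that this cannot happen for independently and uniformly placed segments and a monotone phenotype, provided the rule tests no other site on the same arm. Within this model we make four contributions. Firstly, we prove that the effect is convex between causes, under any confounding of the number and lengths of the segments. Secondly, we give the height of a peak a counterfactual meaning, which also holds in cohorts selected for having the disease. Thirdly, we design FLANK, which certifies peaks with a bound on the family-wise error rate (FWER). For a single additive cause, its sample size is optimal up to a logarithmic factor. Fourthly, we give exact examples of false peaks when the assumptions are dropped or the network constraint is imposed.

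False peaks between linked loci are called *ghosts* in genetic mapping (Martínez and Curnow 1992). The closest result we know is that of Wright and Kong (1997), who showed that single-gene scans of experimental crosses are robust to linked polygenes, with ghosts arising on sparse marker maps. Genotypes in a cross are usually modeled as a Markov chain, whereas our segments overlap and have arbitrary, confounded lengths. In cancer, GISTIC (Mermel *et al.* 2011) locates drivers at peaks, and Walter *et al.* (2015) test for recurrent alterations by cyclic shifts. Kaufmann and Schwarz (2025) fit a generative model that, like ours, combines uniform breakpoints with selection at specific loci. Knockoffs (Sesia *et al.* 2019) and the digital twin test (Bates *et al.* 2020) control errors under linkage, given a specified law for the genotypes. We need no law for the lengths and no parametric form for the phenotype.

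## 2 Materials and methods

### 2.1 Causal rules

A rule $\sigma$ is a conjunction of propositions, each stating that an alteration is present or absent. Given discrete observed confounders $\mathbf Z$, its effect on the value $y$ of a target $Y$ is (Budhathoki *et al.* 2021)

$$e^y(\sigma)=\sum_{\mathbf z}\big(p(Y=y\mid\sigma,\mathbf z)-p(Y=y\mid\neg\sigma,\mathbf z)\big)\,p(\mathbf z).$$

We consider the effect only when $0<p(\sigma\mid\mathbf z)<1$ for all $\mathbf z$. We write $\mu=p(Y=y)$ and assume $\mu>0$. Patients with $Y=y$ are called *cases*.

### 2.2 Segmental alterations

A chromosome arm is a sequence of sites $1,\dots,M$, with $M\ge2$. All intervals below are intervals of integers. A *placement* of a segment of length $l$ is one of the $M+l-1$ intervals of $l$ integers that meet $[1,M]$. Thus a segment may run off either end of the arm, or cover all of it.

We set $X_s=1$ if some segment covers site $s$, and $X_s=0$ otherwise. The vector $\mathbf X$ collects these variables over all arms, and propositions about them are called *segmental*. A segment *touches* $t$ if it is placed at $[t-l,t-1]$ or at $[t+1,t+l]$. Its *far end* is then $t-l$ or $t+l$, respectively.

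An arbitrary unobserved variable $U$ describes the rest of the patient. It determines $\mathbf Z$, all non-segmental alterations, and the finite list of segment lengths on each arm. It also determines the phenotype $Y(\mathbf x)$ that would result from each vector $\mathbf x$. We observe $Y=Y(\mathbf X)$. Our assumptions are:

- **(A) Uniform placement.** Given $U$, the segments are placed independently, each uniformly among its placements.
- **(B) Monotonicity.** If $Y(\mathbf x)=y$ and $\mathbf x\le\mathbf x'$ coordinatewise, then $Y(\mathbf x')=y$.

Assumption (A) is a discrete version of the classical model of random arcs, for which Huffer and Shepp (1987) proved Schur convexity of the coverage probability in the lengths.

Let $f_U(\mathbf x)=\mathbf 1[Y(\mathbf x)=y]$. A site $s$ is a *driver* if, with positive probability, $f_U$ depends on $x_s$. Otherwise it is a *passenger*. The model is in general not admissible: a rule can have a large effect even when there are no drivers.

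### 2.3 Prominence and its estimation from data

A *candidate* is a tuple $(\rho,a,t,b)$, where $a<t<b$ are sites on one arm and $\rho$ is a possibly empty rule. Its *window* is $W=[a+1,b-1]$, and its rule is $\sigma=\rho\wedge(X_t=1)$. Any segmental proposition of $\rho$ on this arm must have the form $X_s=1$ with $s\notin W$.

Let $q(s)=p(\rho,\,X_s=1\mid Y=y)$ and $\lambda=(b-t)/(b-a)$. The *prominence* of the candidate is the height of $q(t)$ over the chord joining its flanks:

$$\kappa=q(t)-\lambda q(a)-(1-\lambda)q(b).$$

This is the mean, among cases, of $V=\mathbf 1[\rho]\,(X_t-\lambda X_a-(1-\lambda)X_b)\in[-1,1]$.

Given $n\ge2$ cases, $N$ candidates and a level $\alpha\le1/2$, put $K=\lceil\log_2n\rceil$ and $L=\ln(NK/\alpha)$. The *reliable prominence* is

$$\hat\kappa_{\rm rel}=\max_{\theta\in\{2^{-1},\dots,2^{-K}\}}\ \frac1n\left(\sum_{i=1}^n(V_i-\theta V_i^2)-\frac L\theta\right).\tag{1}$$

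## 3 FLANK: certifying causal rules from peaks

This section shows that peaks locate drivers, explains what their height measures, and presents the algorithm. All proofs are in the Supplemental Materials.

### 3.1 Peaks of the effect

**Theorem 1.** *Assume (A) and (B). Fix an arm and a rule $\rho$ with no segmental proposition on it, and let $e(t)=e^y(\rho\wedge(X_t=1))$. Every passenger $t$ with $1<t<M$ satisfies*

$$2e(t)\le e(t-1)+e(t+1).$$

*Moreover, $e$ is non-decreasing up to the first driver of the arm and non-increasing from the last one. It is constant if the arm has no driver. In particular, every strict local maximum of $e$ is at a driver.*

Drivers need not be among the measured genes. If $a<t<b$ and $e(t)>\max\{e(a),e(b)\}$, the theorem places a driver strictly between $a$ and $b$.

**Corollary 1.** *Assume (A) and (B). Consider all rules of length at most $\ell$ that have at most one segmental proposition per arm, each of the form $X_t=1$. In some rule of highest effect, every segmental proposition is at a driver or on an arm with no drivers. If the rule of highest effect is unique, all its segmental propositions are at drivers.*

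The proof of Theorem 1 compares configurations in which $t$ is intact with those in which a neighbor of $t$ is intact. One kind is turned into the other by moving all segments that touch $t$ to the same side. There they are nested, so only the longest one matters. Averaged over the two sides, this move cannot make the phenotype more likely.

### 3.2 What the height of a peak measures

Let $Y^W$ be the phenotype after *repairing* $W$, that is, after setting $X_s=0$ for all $s\in W$. The next theorem bounds a probability of necessity (Pearl 1999). It shows that flanking sites are conservative negative controls (Lipsitch *et al.* 2010), even when they are drivers themselves.

**Theorem 2.** *Assume (A) and (B).*

*(i) For a candidate $(\rho,a,t,b)$, let $\check q$ be the largest convex function on $[a,b]$ that is at most $q$. Then*

$$p(\sigma,\ Y^W\ne y\mid Y=y)\ \ge\ q(t)-\check q(t)\ \ge\ \kappa .$$

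*(ii) If $r$ candidates share the rule $\sigma$, and have windows $W_i$ and prominences $\kappa_i$, then*

$$p(\sigma,\ Y^{W_i}\ne y\text{ for all }i\mid Y=y)\ \ge\ \sum_{i=1}^r\kappa_i-(r-1)\,p(\sigma\mid Y=y).$$

*(iii) Let $\rho$ be empty. For every $\varphi:[a,b]\to[0,\infty)$ and every small enough $\eta>0$, some model satisfying (A) and (B) has $q=\eta\varphi$ on $[a,b]$ and equality in the first inequality of (i) for all $t\in W$.*

When the bound in (ii) is positive, the rule describes a true combination: in some patients, repairing any one of its windows would have prevented the phenotype. This parallels the criteria of VanderWeele and Richardson (2012) for sufficient-cause interactions, with flanking sites in place of unconfounded comparison groups. Part (iii) shows that, up to scale, the bound is attained for every shape of $q$.

Theorem 1 concerns the population in which (A) holds, and we do not claim it for a cohort selected on its alterations. Theorem 2 uses only cases, so it allows such selection. One takes the population to be all clones and lets $y$ mean that a tumor of the given subtype develops and is diagnosed. The drivers then include sites that promote every subtype.

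Conversely, the prominence of an isolated driver is close to a purely causal quantity.

**Proposition 1.** *Assume (A) and (B). Let $c$ be the only driver in the window $W$ of $(\rho,c-h,c,c+h)$, where $\rho$ has no segmental proposition on the arm. Let $F$ be the event $\{\rho,\ Y=y,\ Y^W\neq y\}$, and set*

$$B=\tfrac12\,p(F,\ X_{c-h}=0)+\tfrac12\,p(F,\ X_{c+h}=0).$$

*Let $\varepsilon$ be the maximum over $s\in W$ of the probability that two segments touch $s$, or that one touches $s$ with its far end at a driver outside $W$. Then $B-h^2\varepsilon\le\mu\kappa\le B$.*

The term $B$ requires one segment end near $c$, while $\varepsilon$ requires a coincidence of two ends. When $B$ is of order $h/M$ and $\varepsilon$ is of order $1/M^2$, the driver has positive prominence for small $h/M$, even on the slope of a stronger peak.

### 3.3 The algorithm

FLANK is given in Algorithm 1. Its candidates are chosen before seeing the data. They may come, for example, from a run of ALLSTAR on a separate cohort.

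> **Algorithm 1: FLANK**
>
> **Input:** $n\ge2$ cases, a list of $N$ candidates, level $\alpha\le1/2$
> **Output:** certified candidates with their reliable prominences
>
> 1. output $\leftarrow\emptyset$
> 2. **for** each candidate $H$ **do**
> 3. &emsp; compute $V_1,\dots,V_n$, and $\hat\kappa_{\rm rel}$ from (1)
> 4. &emsp; **if** $\hat\kappa_{\rm rel}>0$ **then** add $(H,\hat\kappa_{\rm rel})$ to output
> 5. **return** output

We call a reported candidate a false positive if its window contains no driver.

**Theorem 3.** *Assume (A) and (B), and let the cases be drawn independently from $p(\cdot\mid Y=y)$.*

*(i) With probability at least $1-\alpha$, all candidates satisfy $\hat\kappa_{\rm rel}\le\kappa\le p(\sigma,\,Y^W\ne y\mid Y=y)$. In particular, FLANK has FWER at most $\alpha$.*

*(ii) With probability at least $1-\alpha$, FLANK reports every candidate with $\kappa>0$ and $n>56\,vL/\kappa^2$, where $v=\mathbb E[\,|V|\mid Y=y]$.*

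Assumption (A) need only hold on some map of the arm, in which a breakpoint hotspot may occupy many sites. If only the order of the genes is known, one can use the smaller of the two values of (1) obtained with $\lambda=0$ and $\lambda=1$. Part (i) still holds.

The next result gives the resolution of FLANK for a single additive driver. It is expressed through $d=p(X_c\ne X_{c+h})$, the population value of the Manhattan distance that ALLSTAR uses to discard similar alterations.

**Proposition 2.** *Assume (A) and (B) on a single arm with $1\le c-h<c+2h\le M$ and $d>0$. Suppose that $p(Y=y\mid\text{lengths},\mathbf X)=\beta+\tau X_c$, where $\tau>0$ and $\beta$ is a function of the lengths.*

*(i) If $n/\mu>224L/(\tau^2d)$, FLANK reports a listed candidate $(\emptyset,c-h,c,c+h)$ with probability at least $1-\alpha$.*

*(ii) Let $\beta=1/2$ and $\tau\le1/4$. Suppose that a method, given $n'$ independent patients from the whole population, returns an interval of at most $2h-1$ sites that contains the driver with probability at least $3/4$, whether the driver is at $c$ or at $c+2h$. Then $n'\ge3/(64\tau^2d)$.*

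Since $n/\mu$ is the expected number of patients needed to collect $n$ cases, the two bounds differ by a factor $O(L)$.

Finally, many segments are anchored at a telomere (Zack *et al.* 2013). The guarantees of FLANK extend to a class of such events.

**Proposition 3.** *Suppose that each arm also carries an altered prefix and an altered suffix, with lengths in $[0,M]$. Given $U$, let these lengths be mutually independent and independent of all placements, with probability mass functions that are non-increasing on $[1,M-1]$. Then Theorem 2(i), Theorem 2(ii) and Theorem 3 remain true.*

## 4 Evaluation

This section examines the limits of the results. Section 4.1 gives exact calculations on small models, and Section 4.2 revisits the published breast cancer rules. We ran no experiments on patient data.

### 4.1 Results on synthetic models

**The network constraint.** Take two arms of 11 sites, each with one segment of length 10, and no confounders. Let $Y=y$ exactly when site 5 is altered on both arms, so that $\mu=1/4$. Suppose that the only edge of the network joins the two sites numbered 6.

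Every single proposition has effect at most $1/2$. The rule requiring both sites 6 to be altered has effect $(0.81-0.25)/0.75=56/75$, and the other three rules on that edge have negative effects. The unique best connected rule thus consists entirely of passengers. It counts as a true discovery under the criterion $e^y(\sigma)>0$, while the prominence of each site 6 between sites 5 and 7 is zero.

**Two sites on one arm.** Let $M=4$. With probability $7/12$ a patient is a case and has one segment of length 4. Otherwise the patient is not a case and has one segment of length 2. There is no driver, yet $(X_1=1)\wedge(X_t=1)$ has effects $1/4$, $1/2$ and $5/11$ for $t=2,3,4$. Theorem 1 therefore needs its restriction on $\rho$, although Theorem 2 covers such rules.

**The modeling assumptions.** Each row of Table 1 changes one feature of the model and produces a peak at a passenger. In each row $p(X_s=1)$ is constant, so the effect peaks where $q$ does. The last row shows that the phenotype must depend on whether a site is altered, and not on how many segments cover it.

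**Table 1.** False peaks, in bold, for empty $\rho$ and no confounders.

| Feature dropped | Segments | $Y=y$ exactly when | $q(1),\dots,q(M)$ |
|---|---|---|---|
| Independence | $M=4$; two of length 1, at a uniform site $s$ and at $s+2$ modulo 4 | site 1 is altered | 1, 0, **1**, 0 |
| Monotonicity | $M=5$; one of length 2 | sites 1 and 5 are intact | 0, 1/2, **1**, 1/2, 0 |
| Binary state | $M=3$; two of length 2 | site 1 or site 3 is covered twice | 1/2, **3/4**, 1/2 |

### 4.2 The breast cancer rules

Table 1 of Simionato *et al.* (2024) lists 17 rules for basal or triple-negative tumors. Each one contains LOH, alone or pooled with other alterations, of a gene on arm 17q: ERBB2, STAT3, ITGB3, PHB, NGFR, SPOP or NME1. Eleven of them also contain a gene on arm 3p: LIMD1, ATRIP, RHOA, MST1, PRKCD or WNT5A.

These rules may therefore describe a few segmental events, named after whichever genes the network happens to connect. The published effects cannot settle this. Our results suggest a check: keep the rest of a rule fixed, and compare each gene with its neighbors on the chromosome, whether or not they are connected in the network.

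## 5 Conclusions

We asked whether the best causal rule names true causes when alterations come in segments. Under uniform placement and monotonicity, a unique best rule that tests at most one site per arm for an alteration uses only causal sites, although the value of its effect may be confounded. The prominence of a peak gives a valid causal lower bound, which FLANK estimates from cases alone. Both assumptions can fail, for instance at fragile sites or near essential genes, and their adequacy for real cohorts remains to be assessed.

## Supplemental Materials

### S1 The convexity lemma

**Lemma 1.** *Place segments of fixed lengths independently and uniformly on one arm. Let $g:\{0,1\}^M\to[0,1]$ be non-decreasing and depend only on the sites in a set $D$. Put $m(s)=\mathbb E[g(\mathbf X)X_s]$.*

*(i) If $1<t<M$ and $t\notin D$, then*

$$0\le m(t-1)-2m(t)+m(t+1)\le2p(C_t),$$

*where $C_t$ is the event that two segments touch $t$, or that one touches $t$ with its far end in $D$.*

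*(ii) If $t<M$ and $D\cap[1,t]=\emptyset$, then $m(t)\le m(t+1)$. If $t>1$ and $D\cap[t,M]=\emptyset$, then $m(t)\le m(t-1)$.*

*Proof.* We view $g$ as a function of the set of covered sites, ignoring integers outside the arm. Let $\Omega$ be the set of configurations, that is, choices of one placement for each segment. Let $\Omega_s$ consist of those that leave $s$ intact. Then

$$m(s)=\mathbb E[g]-\frac1{|\Omega|}\sum_{\omega\in\Omega_s}g(\omega).\tag{2}$$

For a segment of length $l$, the only placement that avoids $t$ and covers $t+1$ is $[t+1,t+l]$. The only one that covers $t$ and avoids $t+1$ is $[t-l+1,t]$. Replacing the former by the latter wherever it occurs is therefore a bijection $\Phi_+:\Omega_t\to\Omega_{t+1}$. Likewise, replacing $[t-l,t-1]$ by $[t,t+l-1]$ is a bijection $\Phi_-:\Omega_t\to\Omega_{t-1}$.

Every site newly covered by $\Phi_+$ is at most $t$. If $D\cap[1,t]=\emptyset$, it follows that $g(\Phi_+\omega)\le g(\omega)$. With (2) and symmetry, this proves (ii).

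For (i), equation (2) gives

$$m(t-1)-2m(t)+m(t+1)=\frac1{|\Omega|}\sum_{\omega\in\Omega_t}\delta(\omega),\qquad \delta(\omega)=2g(\omega)-g(\Phi_+\omega)-g(\Phi_-\omega).$$

Partition $\Omega_t$ into classes by fixing the set $S$ of segments that touch $t$ and the placements of all other segments. A class has $2^{|S|}$ members, since each segment of $S$ can lie on either side of $t$. If $S$ is empty, then $\delta=0$.

Otherwise, fix a longest segment of $S$, of length $l$. Let $A$ be the set covered by the segments outside $S$, and put

$$g_{\rm left}=g(A\cup[t-l,t-1]),\qquad g_{\rm right}=g(A\cup[t+1,t+l]).$$

In $\Phi_+\omega$, all segments of $S$ lie within $[t-l,t]$. Since $g$ is non-decreasing and ignores $t$, we get $g(\Phi_+\omega)\le g_{\rm left}$. Similarly, $g(\Phi_-\omega)\le g_{\rm right}$.

In half of the class the chosen longest segment lies on the left, so $g(\omega)\ge g_{\rm left}$. In the other half, $g(\omega)\ge g_{\rm right}$. Summing over the class,

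$$\sum2g(\omega)\ \ge\ 2^{|S|}(g_{\rm left}+g_{\rm right})\ \ge\ \sum\big(g(\Phi_+\omega)+g(\Phi_-\omega)\big).$$

This proves the lower bound.

For the upper bound, classes with $|S|\ge2$ lie in $C_t$, and $\delta\le2$. In a class with $|S|=1$, the two values of $\delta$ sum to

$$\big[g_{\rm left}-g(A\cup[t-l+1,t])\big]+\big[g_{\rm right}-g(A\cup[t,t+l-1])\big].$$

The brackets are at most $\mathbf 1[t-l\in D]$ and $\mathbf 1[t+l\in D]$, respectively. Their sum is thus at most the number of members of the class that lie in $C_t$. ∎

### S2 Proofs of Theorem 1 and Corollary 1

Write $\sigma_t=\rho\wedge(X_t=1)$. Condition on $U$ and on the placements on all other arms. Then $\rho$ and $\mathbf Z$ are fixed, and the segments on our arm remain independent and uniform. If their lengths are $l_i$, site $t$ is intact with probability $\prod_i(M-1)/(M+l_i-1)$. Hence $p_{\mathbf z}=p(\sigma_t\mid\mathbf z)$ does not depend on $t$.

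Under the same conditioning, $g=\mathbf 1[\rho]f_U$ is non-decreasing and almost surely depends only on drivers. So $m_{\mathbf z}(t)=p(Y=y,\sigma_t\mid\mathbf z)$ is an average of sequences covered by Lemma 1, with $D$ the set of drivers on the arm. Now

$$e(t)=\sum_{\mathbf z}p(\mathbf z)\,\frac{m_{\mathbf z}(t)-p_{\mathbf z}\,p(Y=y\mid\mathbf z)}{p_{\mathbf z}(1-p_{\mathbf z})}$$

is a constant plus a non-negative combination of the $m_{\mathbf z}$. It inherits convexity from Lemma 1(i) and monotonicity from Lemma 1(ii). With no driver it is monotone in both directions, hence constant. This proves Theorem 1.

On an arm with drivers, it follows that $e$ attains its maximum at a driver. Starting from a best rule, we can therefore move its segmental propositions on such arms to drivers, one at a time, without lowering the effect. A proposition on an arm with no driver can be moved to another site at no cost. If the best rule is unique, no such move can change it, which proves Corollary 1. ∎

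### S3 Proofs of Theorem 2 and Proposition 1

*Theorem 2(i).* Let $m_0(s)=p(\rho,\,X_s=1,\,Y^W=y)$. Condition on $U$ and on the other arms. The indicator of $\{\rho,\ Y^W=y\}$ is then a non-decreasing function of the arm that ignores $W$. By Lemma 1(i) and averaging, $m_0$ is convex on $[a,b]$.

By (B), $Y^W=y$ implies $Y=y$. Thus $m_0\le\mu q$, and convexity gives $m_0\le\mu\check q$ on $[a,b]$. Therefore

$$p(\sigma,\ Y^W\ne y\mid Y=y)=q(t)-m_0(t)/\mu\ \ge\ q(t)-\check q(t).$$

The second inequality holds because $\check q(t)\le\lambda\check q(a)+(1-\lambda)\check q(b)\le\lambda q(a)+(1-\lambda)q(b)$.

*Theorem 2(ii).* By (i), $p(\sigma,\,Y^{W_i}=y\mid Y=y)\le p(\sigma\mid Y=y)-\kappa_i$. A union bound over $i$ gives the claim.

*Theorem 2(iii).* Consider the following types of patient. Each has at most one segment.

| Type | Segment length | $Y=y$ exactly when | $q(s)$ on $[a,b]$ |
|---|---|---|---|
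| 1 | none | always | $0$ |
| 2 | 1 | always | $1/M$ |
| 3 | $j-a$, for $a<j\le b$ | $X_a=1$ | $(j-s)_+/(j-a)$ |
| 4 | $b-j$, for $a\le j<b$ | $X_b=1$ | $(s-j)_+/(b-j)$ |
| 5 | 1 | $X_w=1$, for some fixed $w\in W$ | $\mathbf 1[s=w]$ |

Let $U$ select the type and its parameter. Every type has $Y=y$ with positive probability, so the types can be given any proportions among cases.

The convex minorant $\check\varphi$ is non-negative, so it is a non-negative combination of the functions of types 2, 3 and 4. The difference $\varphi-\check\varphi$ is non-negative and vanishes at $a$ and $b$, so it is a non-negative combination of those of type 5. Multiply all coefficients by a small $\eta$, use them as proportions among cases, and give the remainder to type 1. Then $q=\eta\varphi$.

Repairing $W$ changes the phenotype of exactly the cases of type 5. The left side of (i) is therefore $\eta(\varphi(t)-\check\varphi(t))=q(t)-\check q(t)$. ∎

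*Proposition 1.* We have $\mu q(s)=m_0(s)+p(F,\,X_s=1)$. Since $c$ is the only driver in $W$, almost surely $X_c=1$ on $F$. Hence $\mu\kappa=B-R$, where

$$R=\frac{m_0(c-h)+m_0(c+h)}2-m_0(c)=\frac12\sum_{|j|<h}(h-|j|)\,\Delta(c+j)$$

and $\Delta(s)=m_0(s-1)-2m_0(s)+m_0(s+1)$. Apply Lemma 1(i) conditionally, with $D$ the set of drivers outside $W$. It gives $0\le\Delta\le2\varepsilon$ on $W$. Since $\sum_{|j|<h}(h-|j|)=h^2$, we obtain $0\le R\le h^2\varepsilon$. ∎

### S4 Proof of Theorem 3

We use a standard exponential-moment argument, based on the inequality $u-u^2\le\ln(1+u)$ for $u\ge-1/2$ (see Cesa-Bianchi *et al.* 2007). Fix a candidate and a value $\theta$ from the grid in (1). Let $T_i=\theta V_i-\theta^2V_i^2$.

(i) We have $\mathbb E[e^{T_i}]\le1+\theta\kappa\le e^{\theta\kappa}$. By Markov's inequality, $\sum_iT_i>n\theta\kappa+L$ has probability at most $e^{-L}=\alpha/(NK)$. A union bound over candidates and grid values shows that, with probability at least $1-\alpha$, all candidates satisfy $\hat\kappa_{\rm rel}\le\kappa$. Theorem 2(i) gives the second inequality. If $W$ has no driver, then $p(Y=y,\,Y^W\ne y)=0$, so the candidate is not reported on this event.

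If $\lambda$ is unknown, apply the same argument to whichever of $\lambda=0$ and $\lambda=1$ gives $V$ the smaller mean. That mean is at most $\kappa$.

(ii) We have $|T_i|\le1$, $T_i^2\le\frac94\theta^2V_i^2$ and $\mathbb E[V_i^2]\le v$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ then gives

$$\mathbb E[e^{-T_i}]\le\exp\left(-\theta\kappa+\tfrac{13}4\theta^2v\right).$$

By Markov's inequality, with probability at least $1-e^{-L}$,

$$\hat\kappa_{\rm rel}\ge\kappa-\tfrac{13}4\theta v-\frac{2L}{n\theta}.\tag{3}$$

Choose the power of two $\theta$ with $\kappa/(14v)<\theta\le\kappa/(7v)$. It belongs to the grid: $\theta\le1/7$ because $\kappa\le v$, and $\theta>4L/(n\kappa)>1/n$ by the hypothesis on $n$. The right side of (3) then exceeds $\kappa-\frac{13}{28}\kappa-\frac12\kappa>0$. A union bound over the candidates completes the proof. ∎

### S5 Proof of Proposition 2

Given the lengths, $p(X_s=0)$ does not depend on $s$, and

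$$p(X_s=X_{s+h}=0\mid\text{lengths})=\prod_i\frac{M-1-\min\{h,l_i\}}{M+l_i-1}.$$

So for any two sites at distance $h$, each of the two discordant outcomes has probability $d/2$.

(i) We have $\mu q(s)=\mathbb E[\beta X_s]+\tau\,\mathbb E[X_cX_s]$, and the first term does not depend on $s$. Hence $\kappa=\tau d/(2\mu)$. Also $|V|\le\frac12(|X_c-X_{c-h}|+|X_c-X_{c+h}|)$, so $v\le d/\mu$. Thus $56vL/\kappa^2\le224\mu L/(\tau^2d)$, and Theorem 3(ii) applies.

(ii) Take a binary target, and compare the models with the driver at $c$ and at $c+2h$. The law of the segments is the same in both. The conditional laws of $Y$ differ only when $X_c\ne X_{c+2h}$, which has probability at most $2d$. In that case they are Bernoulli laws with parameters $1/2$ and $1/2+\tau$, whose Kullback–Leibler divergence is at most $16\tau^2/3$ in either order. The divergence between the two laws of the sample is therefore at most $32n'\tau^2d/3$.

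The returned interval cannot contain both sites, so the total variation distance between these laws is at least $1/2$. By Pinsker's inequality, the divergence is at least $1/2$. The claim follows. ∎

### S6 Proof of Proposition 3

The statements in question use Lemma 1 only through the lower bound in part (i). It suffices to prove that, given $U$ and the other arms, $s\mapsto\mathbb E[g(\mathbf X)(1-X_s)]$ is concave on $\{t-1,t,t+1\}$, for $g$ and $t$ as in that part.

Let $P$ be the length of the prefix. Call the prefix *short* if $P\le t-2$, and *near* if $P\in\{t-1,t\}$. A longer prefix contributes zero at all three sites. Classify the suffix symmetrically.

The probability that the prefix is near and leaves $s$ intact is $u(s)=p(t-1\le P<s)$. On the three sites, $u$ is non-negative and non-decreasing, and it is concave by hypothesis. The corresponding sequence $\tilde u$ for the suffix is non-negative, non-increasing and concave.

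The product of non-negative concave sequences $u$ and $w$ that are monotone in opposite directions is concave. Indeed, using subscripts $-,0,+$ for the three sites,

$$
\begin{aligned}
u_+w_++u_-w_--2u_0w_0={}&u_0(w_++w_--2w_0)+w_0(u_++u_--2u_0)\\
&+(u_+-u_0)(w_+-w_0)+(u_--u_0)(w_--w_0)\ \le\ 0.
\end{aligned}
$$

Now split the expectation into cases. Whenever the prefix or suffix is short, condition on it and absorb it into $g$.

- If both are short, the contribution is concave by Lemma 1(i).
- If only the prefix is near, we may set all sites up to $t$ to 1 inside $g$, because $g$ ignores $t$. The contribution is $u(s)w(s)$, where $w(s)$ is the expectation of the modified $g$ times the indicator that the uniformly placed segments leave $s$ intact. By Lemma 1, $w$ is concave and non-increasing, so the product is concave. The case where only the suffix is near is symmetric.
- If both are near, $g$ is constant. The uniformly placed segments leave each site intact with the same probability, so the contribution is a non-negative multiple of $u(s)\tilde u(s)$, which is concave.

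The sum of these contributions is concave. ∎
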